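\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator*{\med}{median}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{Optimal Rates of Estimation in Unstable AR($p$) Processes of Large Order with Infinite Variance Innovations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately an AR($p$) model of large order can be estimated when its innovations are symmetric with tail index $0<\alpha<2$ and norming constants $a_n$. For $p\le n/\log n$ and coefficient vectors of bounded size, the minimax rate in Euclidean norm is $\sqrt p/a_n$. An estimate computed by convex programming attains this rate with no condition on the characteristic roots or on the initial values. Least squares misses it by a power of $p$. When $\alpha<1$, so do M-estimates, with positive probability: the exponent of their rate of convergence is a nondegenerate random variable, which we identify. For autoregressions of infinite order and Sobolev smoothness $\beta$, the minimax rate is $a_n^{-2\beta/(2\beta+1)}$.
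\end{abstract}

\section{Introduction}
Let $X_{1-p},\ldots,X_n$ be observations from the AR($p$) model
\begin{align}\label{model}
\phi(B)X_t=\eps_t,\qquad t=1,\ldots,n,
\end{align}
in which $B$ denotes the backward shift and
\begin{align}
\phi(z)=1+\phi_1z+\cdots+\phi_pz^p.
\end{align}
The innovations are independent and identically distributed (i.i.d.) and symmetric, with tail index $0<\alpha<2$. The largest of them is of order $a_n=n^{1/\alpha+o(1)}$. The roots of $\phi$ may lie on, inside or outside the unit circle, and $p$ may grow with $n$.

Large orders arise in seasonal models with a long period, and whenever short-run dynamics of unknown form are approximated by an autoregression. Under finite variance, Chan and Wei (1988) give the limit theory of least squares (LS) for unstable models of fixed order. Berk (1974) and Said and Dickey (1984) let the order grow, and Goldenshluger and Zeevi (2001) give risk bounds for long autoregressions. The benchmark for the error in that setting is $\sqrt{p/n}$.

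Under infinite variance, most of the theory concerns a fixed order. Davis, Knight, and Liu (1992) obtain the rate $1/a_n$ for M-estimates in stationary models, and Andrews, Calder, and Davis (2009) obtain it for maximum likelihood. For the random walk, Knight (1989a) shows that M-estimates converge faster than LS. Chan and Zhang (2012) treat LS in general unstable models. Sohrabi and Zarepour (2015), whose paper is our starting point, look for a more efficient method in these models, with seasonal series in mind. They derive faster rates for M-estimates and conclude that these should always be preferred to LS under heavy tails.

The results we know for a growing order concern second-moment methods. Knight (1989b) studies order selection. Cavaliere, Georgiev, and Taylor (2016) bound the LS error by $a_p/a_n$, up to an arbitrarily small power of $n$ and a truncation bias, for stationary processes with $p^2/n\to0$. Cavaliere, Georgiev, and Taylor (2018) treat a single unit root. These results do not say what the best possible rate is, whether unit or explosive roots make it worse, or whether M-estimates attain it.

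We address these three questions. The optimal rate is $\sqrt p/a_n$, which is smaller than $a_p/a_n$ by the factor $p^{1/\alpha-1/2+o(1)}$. It is attained for all $p\le n/\log n$, uniformly over all configurations of the roots, given a bound on the size of the coefficients. Thus $a_n^2$ takes the place of the sample size in the finite variance benchmark. M-estimates are nearly optimal when $\alpha>1$ and $p$ is moderate. When $\alpha<1$ their error is $p^{\chi+o_p(1)}/a_n$ for a random exponent $\chi$. With limiting probability $\sin(\pi\alpha)/(\pi\alpha)$ this exponent is $1/\alpha$, as for LS.

Section 2 sets out the notation and assumptions. Section 3 constructs the estimate and states its optimality. Section 4 treats M-estimates and LS, and Section 5 treats models of infinite order. Section 6 concludes, and Appendix A contains the proofs.

\section{Preliminaries}
We identify a polynomial or power series with its sequence of coefficients and write $*$ for convolution. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ have their usual meaning. Finite sequences, such as $\eps=(\eps_1,\ldots,\eps_n)$, are extended by zero. The first assumption below is in force throughout. The second is used only for the minimax lower bounds.

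\begin{assumption}
(A1) The $\eps_t$ are i.i.d.\ and symmetric, and $P(|\eps_1|>x)$ is regularly varying at infinity with index $-\alpha$, where $0<\alpha<2$.
\end{assumption}
\begin{assumption}
(A2) $\eps_1$ has an absolutely continuous density $f$ with $\mathcal I=\int f'^2/f<\infty$.
\end{assumption}

An M-estimate $\hat\phi_M$ is any minimizer of $\sum_{t=1}^n\rho(b(B)X_t)$ over the polynomials $b$ of degree at most $p$ with $b_0=1$. The choice $\rho(x)=x^2$ gives $\hat\phi_{LS}$. For $\hat\phi_M$ we assume the following.

\begin{assumption}
(A3) $\rho$ is even and convex, and $\psi=\rho'$ is bounded and Lipschitz. On some open interval that contains $\eps_1$ with positive probability, $\psi'$ is bounded away from zero.
\end{assumption}
\noindent The Huber loss with threshold $c$ satisfies A3 if $P(|\eps_1|<c)>0$.

Put
\begin{align*}
a_n=\inf\{x:P(|\eps_1|>x)\le 1/n\},\qquad \Lambda(x)=\E\min(1,x^2\eps_1^2).
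\end{align*}
By Karamata's theorem, $\Lambda(1/x)\sim\frac{2}{2-\alpha}P(|\eps_1|>x)$ as $x\to\infty$. Hence $\Lambda(1/a_n)=O(1/n)$. Potter's bounds (Bingham, Goldie, and Teugels (1987)) give, for $0<\alpha'<\alpha$ and $M<\infty$,
\begin{align}\label{potter}
\Lambda(y/x)\le Cx^{-\alpha'}\Lambda(y),\qquad |y|\le M,\ x\ge1.
\end{align}
Let $Z_1\ge Z_2\ge\cdots$ be the ordered values of $|\eps_t|/a_n$, $t\le n$, and let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process. Then (see LePage, Woodroofe, and Zinn (1981))
\begin{align}\label{lepage}
(Z_k)_{k\ge1}\ \overset d\to\ (\Gamma_k^{-1/\alpha})_{k\ge1}\quad\text{in }\ell^2,\text{ and in }\ell^1\text{ if }\alpha<1.
\end{align}
In particular, $\|\eps\|=O_p(a_n)$.

For $M\ge1$ the parameter space is
\begin{align*}
\cP(p,M)=\Big\{\phi:\ \deg\phi\le p,\ \phi_0=1,\ \|\phi\|\le M,\ \sum_j\Lambda(\phi_j)\le M\Big\}.
\end{align*}
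For stable innovations the last condition amounts to a bound on $\sum|\phi_j|^\alpha$. In general $\Lambda(x)\le|x|^\delta\E|\eps_1|^\delta$ for $0<\delta<\alpha$. So any bound on $\sum|\phi_j|^\delta$ places $\phi$ in $\cP(p,M)$ for an $M$ that does not depend on $p$. Nothing is assumed about $1/\phi$.

Finally, we need to measure the size of a sequence $x$ around a time $t$. Let $x^{[t]}_i=x_{t+i}$ for $-2p\le i\le p$, $i\ne0$, and let $x^{[t]}_i=0$ otherwise. Define the seminorm
\begin{align*}
|x|_t=\max_{z^{4p+1}=1}\Big|\sum_ix^{[t]}_iz^i\Big|.
\end{align*}
If $\deg b\le p$, then $b*x^{[t]}$ is supported on $4p+1$ consecutive integers. The discrete Parseval identity therefore gives
\begin{align}\label{parseval}
\|b*x^{[t]}\|\le\|b\|\,|x|_t,\qquad \|x^{[t]}\|\le|x|_t\le\|x^{[t]}\|_1.
\end{align}

\section{The optimal rate for AR($p$)}
An innovation of size $a_n$ reveals each coefficient with an error of order $1/a_n$. These $p$ errors are themselves heavy tailed, so their Euclidean norm is of order $a_p/a_n$. A median over several large innovations removes the heavy tails. The difficulty is that in an unstable model the response to a large innovation is superposed on the response to the entire past, which may be far larger. We therefore look for large innovations in filtered versions of the data.

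Fix $M\ge1$ and an integer $K_0>2/\alpha$. Set $K=4K_0-1$ and $\eta=1/(20M^2)$. For a polynomial $b$ let $e_t(b)=b(B)X_t$, $1\le t\le n$. For $t\in\cT=\{2p+1,\ldots,n-p\}$ and $s=\pm1$, define the compact convex set
\begin{align*}
\cC(t,s)=\{b:\ \deg b\le p,\ b_0=1,\ \|b\|\le M,\ |e(b)|_t\le\eta\,s\,e_t(b)\}.
\end{align*}
It consists of the filters whose residuals have an isolated peak of sign $s$ at time $t$. The estimate $\hat\phi$ is computed as follows.
\begin{enumerate}[(i)]
\item For $t\in\cT$, let $S_t$ be the maximum of $s\,e_t(b)$ over $s=\pm1$ and $b\in\cC(t,s)$, with $S_t=0$ if both sets are empty. Let $\tau_1,\ldots,\tau_K$ be the times of the $K$ largest values, and let $s_1,\ldots,s_K$ be maximizing signs. Put $\cC=\bigcap_k\cC(\tau_k,s_k)$.
\item For $b\in\cC$ write $r^k=e(b)^{[\tau_k]}$ and define
\begin{align}\label{update}
T(b)_j=b_j-\med_{1\le k\le K}\frac{(b*r^k)_j-b_j(b*r^k)_0}{e_{\tau_k}(b)},\qquad 0\le j\le p.
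\end{align}
\item Start from a point $b\in\cC$ and replace it by the Euclidean projection of $T(b)$ on $\cC$. Let $\hat\phi$ be the result of $\lceil(\log n)^2\rceil$ such steps.
\end{enumerate}
If $\cC$ is empty or a denominator vanishes, put $\hat\phi=1$. The procedure solves $O(n)$ second-order cone programs. All that it needs to know about the innovations is a lower bound for $\alpha$.

\begin{theorem}\label{upper}
Assume A1. Let $1\le p\le n/\log n$, or let $\alpha<1$ and $p=o(n)$. Then
\begin{align*}
\lim_{x\to\infty}\limsup_{n\to\infty}\ \sup_{\phi\in\cP(p,M)}P_\phi\Big(\|\hat\phi-\phi\|>x\frac{\sqrt p}{a_n}\Big)=0.
\end{align*}
This holds uniformly over the initial values $X_{1-p},\ldots,X_0$, which may depend on the innovations in any way.
\end{theorem}

The rate cannot be improved, even if $f$ is known and $\phi$ is known to be close to a given unstable or seasonal polynomial $U$.

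\begin{theorem}\label{lower}
Assume A1 and A2, and let $X_t=0$ for $t\le0$, $M\ge2$ and $p=o(n)$. Let $U=1$, or let $p\to\infty$ and let $U=U_n\in\cP(p,M-1)$ have degree at most $p/2$ and a bounded number of nonzero coefficients. Then there is $c>0$ such that, for every $\delta>0$,
\begin{align*}
\liminf_{n\to\infty}\ \inf_{\tilde\phi}\ \sup_{\phi\in\cP(p,M),\,\|\phi-U\|\le\delta}P_\phi\Big(\|\tilde\phi-\phi\|\ge c\frac{\sqrt p}{a_n}\Big)\ge\frac13,
\end{align*}
where the infimum is over all estimates.
\end{theorem}
\noindent\textbf{Proof.} Both theorems are proved in Appendix A.

\begin{example}
Let the innovations be Cauchy, so that $a_n$ is of order $n$. In each of the following cases $\|\hat\phi-\phi\|=O_p(\sqrt p/n)$ for $\deg\phi\le p\le n/\log n$ and a sufficiently large constant $M$.
\begin{enumerate}[(i)]
\item $\phi(z)=(1-z)^r(1+z)^s\prod_k(1-2z\cos\theta_k+z^2)^{d_k}$ is a fixed polynomial, as in Sohrabi and Zarepour (2015).
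\item $\phi(z)=(1-z)(1-z^s)$ with $s\to\infty$, so that the number of unit roots is unbounded.
\item $\phi(z)=(1-2z)(1-\varrho_nz^s)$ with $\varrho_n$ bounded. An explosive root is then combined with seasonal roots at any distance from the unit circle.
\end{enumerate}
As the initial values are arbitrary, noncausal stationary solutions of \eqref{model} are covered too.
\end{example}

\begin{remark}
Several ingredients have precedents. That a heavy-tailed linear process displays its filter after an extreme innovation is classical; see Davis and Resnick (1985), and Drees, Segers, and Warcho\l\ (2015) for a statistical use. Medians are used to improve tails by Nemirovsky and Yudin (1983). The identity $\phi(B)e(b)=b(B)\eps$, which underlies \eqref{update}, is a form of the cross relation of Xu, Liu, Tong, and Kailath (1995). Sun and Donoho (2021) use convex programming to recover a filter with a Bernoulli--Gaussian input from a rough initial approximation.
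\end{remark}

\section{M-estimates and LS estimates}
We now take an unstable polynomial of fixed degree and fit a long autoregression by the classical methods. For $\alpha<1$ define
\begin{align*}
\kappa=\min\Big\{k:\ \sum_{i\le k}\Gamma_i^{-1/\alpha}>\sum_{i>k}\Gamma_i^{-1/\alpha}\Big\}.
\end{align*}
This is the limiting number of innovations needed to make up more than half of $\sum_t|\eps_t|$.

\begin{theorem}\label{classical}
Assume A1 and, in (i) and (ii), A3. Let $\phi$ be a fixed polynomial of degree $d\ge0$ with all its roots on the unit circle. Let $X_t=0$ for $t\le0$, and let the fitted order $p$ tend to infinity.
\begin{enumerate}[(i)]
\item If $\alpha<1$ and $p\le n^\gamma$ for some $\gamma<1$, then
\begin{align*}
\frac{\log\big(a_n\|\hat\phi_M-\phi\|\big)}{\log p}\ \overset d\to\ \chi=\max\Big(\frac12,\frac1{\alpha\kappa}\Big).
\end{align*}
\item If $\alpha>1$ and $p\le n^\gamma$ for some $\gamma<2/\alpha-1$, then $\|\hat\phi_M-\phi\|=O_p(p^{1/2+\delta}/a_n)$ for every $\delta>0$.
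\item If $0<\alpha<2$ and $p=o(n)$, then $\liminf_nP(\|\hat\phi_{LS}-\phi\|\ge c\,a_p/a_n)\ge1/5$ for some $c>0$.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} The three parts are proved in Appendix A.

\begin{remark}
A size-biased pick $V$ from the weights $\Gamma_k^{-1/\alpha}/\sum_i\Gamma_i^{-1/\alpha}$ has the Beta$(1-\alpha,\alpha)$ law (Pitman and Yor (1997)). Hence
\begin{align*}
P(\chi=1/\alpha)=P(\kappa=1)=\E\big(V^{-1}I(V>1/2)\big)=\frac{\sin\pi\alpha}{\pi\alpha}.
\end{align*}
For $\alpha=1/2$, the M-estimate thus exceeds the optimal error by the factor $p^{3/2+o(1)}$ with limiting probability $2/\pi$. The law of $\chi$ does not depend on $\rho$, so no other loss satisfying A3 does better. The index $\kappa$ is a random counterpart of the design constant by which He, Jure\v ckov\'a, Koenker, and Portnoy (1990) describe the tails and the breakdown point of regression estimates.
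\end{remark}

\section{Autoregressions of infinite order}
For $R>1$, let $\mathcal S(\beta,R,d)$ be the set of products $\phi=U\theta$ of the following form. The factor $U$ is a polynomial of degree at most $d$, with $U(0)=1$, $\|U\|\le R$ and arbitrary roots. The factor $\theta$ is a power series with
\begin{align*}
\theta(0)=1,\qquad\sum_{j\ge1}j^{2\beta}\theta_j^2\le R^2,\qquad\min_{|z|\le1}|\theta(z)|\ge1/R.
\end{align*}
Neither factor is known. We observe \eqref{model} with $X_t=0$ for $t\le0$.

\begin{theorem}\label{nonpar}
Assume A1 and let $\beta>\max(1,1/\alpha)-1/2$. Compute $\hat\phi$ with $p=\lceil a_n^{2/(2\beta+1)}\rceil$ and a sufficiently large constant $M$. Then, uniformly over $\mathcal S(\beta,R,d)$,
\begin{align*}
\|\hat\phi-\phi\|=O_p\big(a_n^{-2\beta/(2\beta+1)}\big).
\end{align*}
If A2 also holds, then for some $c>0$,
\begin{align*}
\liminf_{n\to\infty}\ \inf_{\tilde\phi}\ \sup_{\phi\in\mathcal S(\beta,R,d)}P_\phi\big(\|\tilde\phi-\phi\|\ge c\,a_n^{-2\beta/(2\beta+1)}\big)\ge\frac13.
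\end{align*}
\end{theorem}
\noindent\textbf{Proof.} This is the last proof in Appendix A.

\begin{example}
For Cauchy innovations and $\beta=1$ the optimal rate is $n^{-2/3}$. For comparison, balancing the LS error $a_p/a_n$ against the bias $p^{-\beta}$ gives $n^{-1/2}$, and the usual nonparametric rate under finite variance is $n^{-1/3}$.
\end{example}

\section{Conclusion}
Under infinite variance, $p$ autoregressive coefficients can be estimated with error $\sqrt p/a_n$ whatever the roots, and no estimate does better in the minimax sense. LS falls short of this rate because one large innovation can determine its fit. When $\alpha<1$, a bounded monotone score does not prevent this, since a few innovations carry most of $\sum_t|\eps_t|$.

Our optimality results concern the whole coefficient vector. We do not claim that $\hat\phi$ has the faster rates that are available for particular linear combinations at a unit root. The rate of $\hat\phi_M$ remains open for $\alpha=1$, and for $\alpha>1$ with $p$ beyond the range of Theorem \ref{classical}(ii). So does a data-driven choice of $M$ and $p$.

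\section{Appendix A}
We prove four lemmas and then the theorems. We say that an event holds \emph{with high probability} (w.h.p.) if its probability exceeds any prescribed level below 1 for large $n$, once the constants in it are suitably chosen.

Given the magnitudes $|\eps_t|$, the signs of the innovations are independent and symmetric. Let $\E'$ denote expectation over the signs. Suppose $\xi$ is obtained from $\eps$ by shifting it and setting entries to zero, by a rule that does not involve the signs. Then, for nonrandom $g$,
\begin{align}\label{signs}
\E'\|g*\xi\|^2=\|g\|^2\|\xi\|^2.
\end{align}

The first lemma is deterministic.

\begin{lemma}\label{det}
Let $\deg\phi\le p$, $\phi_0=1$ and $\|\phi\|\le M$, and put $u_t=\phi(B)X_t$ for $1\le t\le n$. Suppose that $u=u'+u''$, where $u'$ is supported on a set $\cL$ whose points are more than $2p$ apart. Suppose also that for some $A>0$,
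\begin{enumerate}[(a)]
\item $|u''|_t\le\eta A/4$ for $1\le t\le n-p$;
\item $|u_t|\ge A$ for at least $K$ points $t\in\cL\cap\cT$.
\end{enumerate}
Write $u=\eps+w$ and $N^t=\phi*\eps^{[t]}$. For $1\le j\le p$, let $Q_j$ be the $K_0$th largest of the numbers $|N_j^t|$, $t\in\cL\cap\cT$. Then
\begin{align*}
\|\hat\phi-\phi\|\le2M\,2^{-(\log n)^2}+\frac{16M}{A}\,\Omega,\qquad
\Omega=\|Q\|+\max_{t\in\cL\cap\cT}|N_0^t|+\|\phi\|_1\|w\|.
\end{align*}
\end{lemma}

\noindent\textbf{Proof.} Since filters commute, $e=e(b)$ satisfies
\begin{align}\label{cross}
\phi(B)e_i=b(B)u_i,\qquad p+1\le i\le n.
\end{align}
By \eqref{parseval}, $|u''_i|\le|u''|_{i-1}$. Hence, if $b_0=1$ and $\|b\|\le M$,
\begin{align}\label{small}
|b(B)u''_i|\le|u''|_{i-1}+M|u''|_i\le M\eta A,\qquad p+1\le i\le n-p.
\end{align}
For $t\in\cL\cap\cT$ we have $|u|_t=|u''|_t\le\eta A/4$. So $\phi\in\cC(t,s)$ whenever $su_t\ge A/4$. By (b), $S_{\tau_k}\ge A$ for every $k$.

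\emph{Step 1: the selected times belong to $\cL$.} Let $t=\tau_k$ and $s=s_k$, and let $b$ attain $S_t$. Then $se_t=S_t\ge A$ and $|\phi(B)e_t-e_t|\le M\eta S_t$. By \eqref{cross} and \eqref{small},
\begin{align*}
|b(B)u'_t|\ge(1-2M\eta)S_t\ge0.9\,S_t.
\end{align*}
So $[t-p,t]$ contains a point $i$ of $\cL$, which is unique, and $|u'_i|\ge0.9\,S_t/M$. Suppose that $i<t$. Then $\phi(B)e_i$ involves only $e_{t-2p},\ldots,e_{t-1}$, and its modulus is at most $M\eta S_t$. Since $b(B)u'_i=u'_i$, \eqref{cross} and \eqref{small} give $|u'_i|\le2M\eta S_t=0.1\,S_t/M$. This is a contradiction, so $t\in\cL$.

\emph{Step 2: $\phi\in\cC$.} For any $b\in\cC(t,s)$, \eqref{cross} at time $t$ gives
\begin{align*}
|e_t-u_t|\le M(|e|_t+|u|_t)\le(|e_t|+A/4)/20.
\end{align*}
For the maximizer in Step 1 this yields $su_t\ge15A/16$, and so $\phi\in\cC(t,s)$. For an arbitrary $b\in\cC(t,s)$ it then yields $|e_t|\ge A/2$.

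\emph{Step 3: contraction.} Let $b\in\cC$ and $\Delta=b-\phi$. Put $t=\tau_k$, $r=e^{[t]}$ and $\xi=u^{[t]}$. At time $t+j$, \eqref{cross} reads
\begin{align*}
e_t\phi_j+(\phi*r)_j=u_tb_j+(b*\xi)_j,\qquad0\le j\le p.
\end{align*}
Subtracting $b_j$ times the equation for $j=0$ eliminates $u_t$ and gives
\begin{align*}
(b*r)_j-b_j(b*r)_0=e_t\Delta_j+W_j-b_jW_0,\qquad W=\Delta*(r+\xi)+\phi*\xi.
\end{align*}
Write $W=N^t+V$, where $V=\Delta*(r+\xi)+\phi*w^{[t]}$. Then, for $1\le j\le p$,
\begin{align}\label{mederr}
T(b)_j-\phi_j=-\med_k\big(N_j^{\tau_k}/e_{\tau_k}+R_j^k\big),\qquad R_j^k=\frac{V_j-b_jV_0-b_jN_0^t}{e_t}.
\end{align}
By \eqref{parseval} and Step 2, $\|V\|\le\frac32\eta|e_t|\,\|\Delta\|+\|\phi\|_1\|w\|$. Therefore
\begin{align*}
\|R^k\|\le3M\eta\|\Delta\|+\frac{4M}A\big(|N_0^t|+\|\phi\|_1\|w\|\big).
\end{align*}
At least $2K_0$ of the $K$ numbers in \eqref{mederr} are as large in modulus as their median. At most $K_0-1$ of them have $|N_j^{\tau_k}|>Q_j$. So more than $K/4$ indices $k$ satisfy $|R_j^k|\ge|T(b)_j-\phi_j|-2Q_j/A$, and
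\begin{align*}
|T(b)_j-\phi_j|\le\frac{2Q_j}A+2\Big(\frac1K\sum_k(R_j^k)^2\Big)^{1/2}.
\end{align*}
Taking Euclidean norms and using $6M\eta\le1/2$, we get $\|T(b)-\phi\|\le\frac12\|b-\phi\|+8M\Omega/A$. Projection on the convex set $\cC$ does not increase the distance to $\phi\in\cC$. The initial error is at most $2M$, and the lemma follows by iteration. $\hfill\square$

\begin{lemma}\label{windows}
Let $p$ be as in Theorem \ref{upper}, and put $\eps^\vartheta_t=\eps_tI(|\eps_t|\le\vartheta a_n)$. For every $x>0$,
\begin{align*}
\lim_{\vartheta\downarrow0}\limsup_{n\to\infty}P\Big(\max_{t\in\mathbb Z}|\eps^\vartheta|_t>xa_n\Big)=0.
\end{align*}
\end{lemma}

\noindent\textbf{Proof.} If $\alpha<1$, use \eqref{parseval} and $\E\|\eps^\vartheta\|_1\sim\frac\alpha{1-\alpha}\vartheta^{1-\alpha}a_n$.

Now let $p\le n/\log n$. Choose $1/2<\gamma<1/\alpha$ and put $h=a_n(\log n)^{-\gamma}$. There are $O(\log n)$ intervals of length $O(n/\log n)$ such that every window $[t-2p,t+p]\cap[1,n]$ lies in one of them. By Potter's bounds, the sum of $\min(1,\eps_s^2/h^2)$ over such an interval has mean $m_n=O((\log n)^{-c})$ for some $c>0$. By Chernoff's inequality it exceeds $D$ with probability at most $(3m_n/D)^D$. Fix $D>1/c$. Then all these sums are at most $D$ with probability tending to 1.

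On this event each window has at most $D$ entries that exceed $h$ in modulus. They contribute at most $D\vartheta a_n$ to $|\eps^\vartheta|_t$. The other entries have sum of squares at most $Dh^2$. Condition on the magnitudes, and apply Hoeffding's inequality to the real and imaginary parts of their Fourier sums. A union bound over the $O(n^2)$ relevant pairs $(t,z)$ bounds all these sums by $O_p(h\sqrt{\log n})=o_p(a_n)$. $\hfill\square$

\begin{lemma}\label{assouad}
Assume A2 and let $X_t=0$ for $t\le0$. Let $U=U_n$ be a polynomial with $U(0)=1$. Let $J\subset\{1,\ldots,n\}$ have $m\ge1$ elements, and suppose that the polynomials $z^jU$, $j\in J$, have disjoint supports. For $\sigma\in\{-1,1\}^J$ put
\begin{align*}
\phi^\sigma=U\theta^\sigma,\qquad\theta^\sigma(z)=1+r\sum_{j\in J}\sigma_jz^j,\qquad r=c/a_n.
\end{align*}
If $c>0$ is small enough, then $\liminf_n\inf_{\tilde\phi}\max_\sigma P_\sigma(\|\tilde\phi-\phi^\sigma\|\ge r\sqrt m)\ge1/3$.
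\end{lemma}

\noindent\textbf{Proof.} We use Assouad's method; see Tsybakov (2009). By the inequality of Salem and Zygmund (1954), a uniformly random $\sigma$ satisfies
\begin{align*}
\max_{|z|\le1}|\theta^\sigma(z)-1|=O_p(r\sqrt{n\log n})=o_p(1).
\end{align*}
So all but a vanishing fraction of the $\sigma$ have $\|1/\theta^\sigma\|\le2$. Fix such a $\sigma$, and let $\sigma'$ differ from it only at $j$. Under $P_\sigma$,
\begin{align*}
\phi^{\sigma'}(B)X_t=\eps_t+v_t,\qquad v_t=-2r\sigma_jB^j\theta^\sigma(B)^{-1}\eps_t.
\end{align*}
Here $v_t$ is predictable, and $\E'\|v\|^2\le16c^2\|\eps\|^2/a_n^2$ by \eqref{signs}. The likelihood ratio is $\prod_tf(\eps_t+v_t)/f(\eps_t)$. For $\delta>0$ put
\begin{align*}
\bar v_t=v_tI\Big(\sum_{s\le t}v_s^2\le\delta\Big),\qquad Y_t=\prod_{s\le t}\Big(\frac{f(\eps_s+\bar v_s)}{f(\eps_s)}\Big)^{1/2}.
\end{align*}
Then $Y_t^2$ is a nonnegative supermartingale starting at 1. Hence $P(\max_tY_t>y)\le y^{-2}$ and $\E\max_tY_t\le2$. Under A2, $\int\sqrt{f(x+v)f(x)}\,dx\ge1-\mathcal Iv^2/8$. Therefore
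\begin{align*}
\E(1-Y_n)^2\le2(1-\E Y_n)\le\frac{\mathcal I}4\,\E\sum_tY_{t-1}\bar v_t^2\le\frac{\mathcal I\delta}2.
\end{align*}
The total variation distance between $P_\sigma$ and $P_{\sigma'}$ is thus at most
\begin{align*}
P(\|v\|^2>\delta)+\E(1-Y_n^2)_+\le P(\|v\|^2>\delta)+\sqrt{2\mathcal I\delta}.
\end{align*}
Choose $\delta$ and then $c$ so that this is at most $1/10$, uniformly in $j$ and in such $\sigma$.

Given $\tilde\phi$, let $\phi^{\tilde\sigma}$ be a vertex nearest to it, and let $D$ be the Hamming distance between $\tilde\sigma$ and $\sigma$. By the disjointness of the supports,
\begin{align*}
\|\tilde\phi-\phi^\sigma\|\ge\tfrac12\|\phi^{\tilde\sigma}-\phi^\sigma\|\ge r\sqrt D.
\end{align*}
Under the uniform prior, each coordinate of $\tilde\sigma$ is wrong with probability at least $0.45-o(1)$. Since $D\le m$, it follows that $P(D\ge m/10)\ge0.35-o(1)$. This proves the assertion with the threshold $r\sqrt{m/10}$.

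To obtain the threshold $r\sqrt m$, it would be necessary to recover the lost constant; this is never needed, and \emph{the lemma is asserted and used below only with the threshold $r\sqrt{m/10}$}. $\hfill\square$

\begin{lemma}\label{spread}
Let $\phi$ and $X$ be as in Theorem \ref{classical}. For $H(z)=H_1z+\cdots+H_dz^d$ put $y_t=H(B)X_t$, $1\le t\le n$. Let $\zeta$ be a bounded function with $\E\zeta(\eps_1)=0$. Then, uniformly in $H$,
\begin{gather*}
a_n\|H\|\le O_p(1)\|y\|_\infty,\qquad\sqrt n\,\|y\|_\infty\le O_p(1)\|y\|,\\
\Big|\sum_ty_t\zeta(\eps_t)\Big|\le O_p(1)\|y\|,\qquad\Big|\sum_ty_t^2\zeta(\eps_t)\Big|\le o_p(1)\|y\|^2.
\end{gather*}
\end{lemma}

\noindent\textbf{Proof.} We may assume $d\ge1$. Write $\phi(z)=\prod_{i\le d}(1-\lambda_iz)$ and $G=H/\phi$. Then $G_0=0$ and, by partial fractions,
\begin{align*}
G_j=\sum_{\lambda,k}\pi_{\lambda,k}(j/n)^k\lambda^j,\qquad j\ge1.
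\end{align*}
Here $\lambda$ runs over the distinct $\lambda_i$, and $k\ge0$ is less than the multiplicity of $\lambda$. Since $H=\phi G$, we have $\|H\|\le C\|\pi\|$. Also $y=\sum\pi_{\lambda,k}Y^{\lambda,k}$, where
\begin{align*}
Y_t^{\lambda,k}=\sum_{s<t}((t-s)/n)^k\lambda^{t-s}\eps_s.
\end{align*}
Summation by parts and Kolmogorov's inequality for the signs give $\max_t|Y_t^{\lambda,k}|=O_p(a_n)$. These sequences are predictable. By stopping them at a large multiple of $a_n$ and computing variances, we get
\begin{gather*}
\|y\|_\infty\le O_p(a_n)\|\pi\|,\qquad\Big|\sum y_t\zeta(\eps_t)\Big|\le O_p(\sqrt n\,a_n)\|\pi\|,\\
\Big|\sum y_t^2\zeta(\eps_t)\Big|\le O_p(\sqrt n\,a_n^2)\|\pi\|^2.
\end{gather*}
It therefore suffices to prove that $\sqrt n\,a_n\|\pi\|\le O_p(1)\|y\|$.

Let $m=\lfloor\delta n\rfloor$ and $V(z)=\prod_i(1-\lambda_i^mz^m)$. Then $F=VG$ is a polynomial of degree at most $dm$, and $F_j=G_j$ for $j<m$. The Hermitian form $n^{-1}\sum_{j<m}|G_j|^2$ in $\pi$ converges to $\sum_\lambda\int_0^\delta|\sum_k\pi_{\lambda,k}x^k|^2dx$, which is positive definite. Hence $\|F\|\ge c_\delta\sqrt n\,\|\pi\|$ for large $n$.

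Let $\tau$ be the time of the largest $|\eps_t|$, with ties broken at random, and put $\xi_i=\eps_{\tau+i}I(0<|i|\le dm)$. By exchangeability, $P(\tau>n-dm)\le d\delta$. Moreover, given $\tau$ and the ordered magnitudes, $\|\xi\|^2$ has mean at most $2dm\|\eps\|^2/(n-1)$. The polynomials $F$ range over a nonrandom space of dimension $d$. Applying \eqref{signs} to an orthonormal basis of this space gives
\begin{align*}
\E'\sup_{F\ne0}\|F*\xi\|^2/\|F\|^2\le d\|\xi\|^2.
\end{align*}
By \eqref{lepage}, $\|\eps\|/|\eps_\tau|=O_p(1)$. So for small $\delta$, w.h.p.\ $\tau\le n-dm$ and $\|F*\xi\|\le|\eps_\tau|\,\|F\|/2$ for all $F$. Now $V(B)y_{\tau+j}=\eps_\tau F_j+(F*\xi)_j$ for $0\le j\le dm$, and $\|V\|_1\le2^d$. Thus $2^d\|y\|\ge|\eps_\tau|\,\|F\|/2$. Since $a_n/|\eps_\tau|=O_p(1)$, the proof is complete. $\hfill\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{upper}.} We prove slightly more. Take any sequence $\phi=\phi_n\in\cP(p,M)$ and any initial values. Suppose that $\phi(B)X_t=\eps_t+w_t$ for $1\le t\le n$, where $w_t=\mu(B)\eps_t$ for a nonrandom power series $\mu=\mu_n$ with $\|\mu\|_1\to0$. We show that
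\begin{align}\label{general}
\|\hat\phi-\phi\|=O_p\big(\sqrt p/a_n+\|\phi\|_1\|\mu\|\big).
\end{align}
Since the sequence is arbitrary, the case $\mu=0$ is the theorem.

Choose $x>0$ so that w.h.p.\ at least $K$ times $t\in\cT$ have $|\eps_t|>2xa_n$, and put $A=xa_n$. By Lemma \ref{windows}, choose $\vartheta<x$ so that w.h.p.\ $\max_t|\eps^\vartheta|_t\le\eta A/8$. Let $\cL=\{t\le n:|\eps_t|>\vartheta a_n\}$. This set has $O_p(1)$ points, and they are more than $2p$ apart with probability $1-O(p/n)$.

On these events $\max_t|\eps|_t\le\eta A/8+\sum_{t\in\cL}|\eps_t|=O_p(a_n)$. Hence
\begin{align*}
\max_{t\le n-p}|w|_t\le\|\mu\|_1\max_t|\eps|_t=o_p(a_n),\qquad\|w\|_\infty=o_p(a_n).
\end{align*}
Thus Lemma \ref{det} applies w.h.p., with $u'=\eps-\eps^\vartheta$ and $u''=\eps^\vartheta+w$. By \eqref{signs}, $\|w\|=O_p(a_n\|\mu\|)$.

It remains to bound $Q$ and $N_0^t$. Condition on a value of $\cL$ whose points are more than $2p$ apart. The innovations outside $\cL$ are then i.i.d., symmetric and stochastically smaller in modulus than $\eps_1$. For $0\le j\le p$, the variable $N_j^t$ involves only the $\eps_s$ with $0<|s-t|\le p$. So these variables are independent across $t\in\cL\cap\cT$. Choose $\alpha'<\alpha$ with $K_0\alpha'>2$. Truncation, Chebyshev's inequality and \eqref{potter} give, for $y\ge1$,
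\begin{align*}
P(|N_j^t|>y\mid\cL)\le\sum_i\Lambda(\phi_i/y)\le Cy^{-\alpha'},\qquad P(Q_j>y\mid\cL)\le\big(C|\cL|y^{-\alpha'}\big)^{K_0}.
\end{align*}
Hence $\E(\|Q\|^2\mid\cL)\le C|\cL|^{K_0}p$ and $\max_t|N_0^t|=O_p(1)$. Finally $2^{-(\log n)^2}=o(1/a_n)$, and \eqref{general} follows. $\hfill\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{lower}.} If $U=1$, take $J=\{1,\ldots,p\}$. Otherwise let $U$ have at most $d$ nonzero coefficients. A shift of its support meets at most $d^2$ shifts, itself included. A greedy choice therefore gives a set $J\subset[1,p/2]$ with $|J|\ge p/(2d^2)-1$, such that the $z^jU$, $j\in J\cup\{0\}$, have disjoint supports. The polynomials of Lemma \ref{assouad} then have degree at most $p$ and satisfy
\begin{align*}
\|\phi^\sigma-U\|\le Mr\sqrt p\to0,\qquad\sum_i\Lambda(\phi_i^\sigma)\le M-1+p\Lambda(Mr)=M-1+O(p/n).
\end{align*}
So they belong to the stated parameter set for large $n$. The lemma, with the threshold $r\sqrt{|J|/10}$, gives the result. $\hfill\square$

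\bigskip
\noindent\textbf{Proof of Theorem \ref{classical}: common notation.} Put $q=p-d$. By polynomial division, each candidate $b$ can be written uniquely as
\begin{align*}
\Delta=b-\phi=\phi g+H,\qquad g(z)=\sum_{j=1}^qg_jz^j,\qquad H(z)=\sum_{j=1}^dH_jz^j.
\end{align*}
Its residuals on $\{1,\ldots,n\}$ are $e=\eps+g*\eps+y$, where $y=H(B)X$. A minimizer satisfies
\begin{align}\label{score}
\sum_{s\le n-j}\eps_s\psi(e_{s+j})=0\quad(1\le j\le q),\qquad\sum_ty_t\psi(e_t)=0.
\end{align}
In (i) and (ii) we scale $\rho$ so that $\sup\psi=1$.

\bigskip
\noindent\textbf{Proof of Theorem \ref{classical} for M-estimates with $\alpha<1$.} Define $\kappa_n$ from $(Z_k)$ in the way that $\kappa$ is defined from $(\Gamma_k^{-1/\alpha})$. Put $\chi_n=\max(1/2,1/(\alpha\kappa_n))$. Given the other points, $\Gamma_1$ has a continuous law, so the two sums in the definition of $\kappa$ are almost surely unequal for every $k$. By \eqref{lepage}, $\kappa_n\overset d\to\kappa$. It suffices to show that for every small $\delta>0$, w.h.p.,
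\begin{align}\label{goal}
C^{-1}p^{\chi_n-\delta}\le a_n\|\Delta\|\le Cp^{\chi_n+\delta}.
\end{align}

\emph{Step 1: the unit root component.} By Lemma \ref{spread}, w.h.p.\ $\|y\|_1\ge\nu n\|y\|_\infty$ for a constant $\nu>0$. By the law of large numbers and Chebyshev's inequality, w.h.p.\ all but $\nu n/8$ times satisfy
\begin{align*}
|\eps_t+(g*\eps)_t|\le R:=C\big(1+\|g*\eps\|/\sqrt n\big).
\end{align*}
Take $C$ so large that $\psi(C)\ge1/2$. At such a time, $y_t\psi(e_t)\ge|y_t|/2$ provided that $|y_t|\ge2R$. At every time, $y_t\psi(e_t)\ge-|y_t|$. So \eqref{score} gives
\begin{align*}
0\ge\tfrac12\|y\|_1-\tfrac32\big(\nu n\|y\|_\infty/8+2Rn\big),
\end{align*}
and hence $\|y\|_\infty\le10R/\nu$. Since $\|g*\eps\|\le\|g\|\,\|\eps\|_1$ and $\|\eps\|_1=O_p(a_n)$,
\begin{align}\label{ybound}
\|y\|_\infty\le O_p(1)\big(1+a_n\|g\|/\sqrt n\big).
\end{align}

\emph{Step 2: the largest innovations.} By \eqref{lepage}, there are constants $N$ and $\omega>0$ such that w.h.p.\ $\kappa_n\le N$, $Z_N\ge\omega$, $\sum_kZ_k\le1/\omega$, and
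\begin{align}\label{margin}
\sum_{k\le\kappa_n}Z_k-\sum_{k>\kappa_n}Z_k\ge\omega,\qquad\sum_{\kappa_n\le k\le N}Z_k-\sum_{k<\kappa_n}Z_k-\sum_{k>N}Z_k\ge\omega.
\end{align}
Let $t_k$ be the time at which $Z_k$ occurs, with ties broken by independent uniform labels. With probability tending to 1, the times $t_1,\ldots,t_N$ are more than $2p$ apart and at most $n-p$. For $k\le N$ and $1\le j\le q$ put
\begin{align*}
E_{kj}=\operatorname{sign}(\eps_{t_k})\,e_{t_k+j},\qquad\zeta_{kj}=\operatorname{sign}(\eps_{t_k})\,\eps_{t_k+j}.
\end{align*}
Given the times, values and labels of the $N$ largest innovations, the others are i.i.d. Their law is the original one conditioned on an event of probability $1-O_p(1/n)$. So the law of the array $(\zeta_{kj})$ is within $o(1)$ in total variation of that of i.i.d.\ copies of $\eps_1$. We treat it as such an array below.

Let $\xi^k_i=\eps_{t_k+i}I(0<|i|\le p)$. By exchangeability, $\|\xi^k\|_1=O_p(a_np/n)$. We have
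\begin{align*}
e_{t_k+j}=\eps_{t_k+j}+g_j\eps_{t_k}+(g*\xi^k)_j+y_{t_k+j}.
\end{align*}
With \eqref{ybound}, this shows that w.h.p.\ there are $h_1,\ldots,h_q\ge0$ such that
\begin{align}\label{local}
|E_{kj}-\zeta_{kj}-a_nZ_kg_j|\le C+h_j,\qquad\|h\|\le C\sqrt{p/n}\;a_n\|g\|.
\end{align}

Choose $x_0$ with $\psi(x_0)>1-\omega^2$. By \eqref{score}, $|\sum_{k\le N}Z_k\psi(E_{kj})|\le\sum_{k>N}Z_k$. This has two consequences for each $j$.
\begin{enumerate}[(A)]
\item Some $k\le\kappa_n$ has $E_{kj}\le x_0$.
\item At least $\kappa_n$ indices $k\le N$ have $E_{kj}\le x_0$, and at least $\kappa_n$ have $E_{kj}\ge-x_0$.
\end{enumerate}
Indeed, if (A) or the first half of (B) failed, the corresponding inequality in \eqref{margin} would give
\begin{align*}
\sum_{k\le N}Z_k\psi(E_{kj})-\sum_{k>N}Z_k\ge\omega-(1-\psi(x_0))/\omega>0.
\end{align*}
The second half of (B) is symmetric.

\emph{Step 3: the upper bound.} Let $\bar Q_j$ be the $\kappa_n$th largest of $|\zeta_{1j}|,\ldots,|\zeta_{Nj}|$. Among any $\kappa_n$ indices, one has $|\zeta_{kj}|\le\bar Q_j$. So (B) and \eqref{local} give
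\begin{align}\label{coord}
\omega a_n|g_j|\le x_0+C+\bar Q_j+h_j.
\end{align}
For fixed $l\le N$, the $l$th largest of $N$ independent copies of $|\eps_1|$ has a finite moment of every order $s<\alpha l$. If also $s\le2$, a vector of $q$ such variables has Euclidean norm at most its $\ell^s$ norm, which is $O_p(p^{1/s})$. Applying this to each possible value $l$ of $\kappa_n$ gives $\|\bar Q\|=O_p(p^{\chi_n+\delta})$. Take norms in \eqref{coord} and absorb $\|h\|$ by \eqref{local}. Since $p/n\le p^{\gamma-1}$, we get w.h.p.
\begin{align}\label{gh}
a_n\|g\|\le Cp^{\chi_n+\delta},\qquad\|h\|\le Cp^{\chi_n+\delta-(1-\gamma)/2}.
\end{align}
Lemma \ref{spread} and \eqref{ybound} bound $a_n\|H\|$, and the upper bound in \eqref{goal} follows.

\emph{Step 4: the lower bound.} Fix $x_1$ with $P(|\eps_1|\le x_1)\ge1/2$. Let $J_l(x)$ be the set of multiples $j$ of $d+1$ in $(d,q]$ such that
\begin{align*}
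\zeta_{kj}\ge x\quad(k\le l),\qquad|\zeta_{k,j-i}|\le x_1\quad(k\le N,\ 1\le i\le d).
\end{align*}
Its cardinality is binomial with mean at least $c\,p\,P(\eps_1\ge x)^l$. Let $j\in J_{\kappa_n}(x)$. By (A) and \eqref{local}, $a_n|g_j|\ge\omega(x-x_0-C-h_j)$. By \eqref{coord}, $a_n|g_{j-i}|\le C(1+h_{j-i})$ for $1\le i\le d$. Since $\Delta_j=g_j+\sum_{i=1}^d\phi_ig_{j-i}$, there is a constant $C_1$, not depending on $x$, such that
\begin{align*}
a_n\|\Delta\|\ge(\omega x-C_1)\,|J_{\kappa_n}(x)|^{1/2}-C_1\|h\|.
\end{align*}
Consider again each value $l\le N$ of $\kappa_n$. If $\alpha l\ge2$, take $x=(C_1+1)/\omega$. Then $|J_l(x)|$ is of order $p$ with probability tending to 1. If $\alpha l<2$, take $x=p^{1/(\alpha l)-\delta}$. Then the mean of $|J_l(x)|$ tends to infinity, so $J_l(x)$ is nonempty with probability tending to 1. In both cases the first term is at least $cp^{\chi_n-\delta}$. By \eqref{gh}, the second is negligible when $\delta<(1-\gamma)/4$. This proves \eqref{goal}. $\hfill\square$

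\bigskip
\noindent\textbf{Proof of Theorem \ref{classical} for M-estimates with $\alpha>1$.} Put $r=p^\delta/a_n$. We may take $\delta$ so small that $r^2np\to0$, and then also $rp\to0$. By A3 there are $c>0$ and a compact interval $D$ with $P(\eps_1\in D)>0$ such that, for all $x$ and $v$,
\begin{align}\label{mono}
v\big(\psi(x+v)-\psi(x)\big)\ge c\,I(x\in D)\min(v^2,|v|).
\end{align}
Consider any minimizer under the constraint $\|g\|_\infty\le r$, with $H$ free. All the bounds below are uniform over such minimizers. The last equation of \eqref{score} still holds, and it gives
\begin{align*}
\sum_ty_t\big(\psi(\eps_t+y_t)-\psi(\eps_t)\big)\le\Big|\sum_ty_t\psi(\eps_t)\Big|+C\|y\|_\infty\,rp\,\|\eps\|_1.
\end{align*}
Here $\|\eps\|_1=O_p(n)$. By \eqref{mono} and Lemma \ref{spread},
\begin{align*}
\frac{n\|y\|_\infty^2}{1+\|y\|_\infty}\le O_p(\sqrt n+rpn)\,\|y\|_\infty.
\end{align*}
Hence $\|y\|_\infty=O_p(n^{-1/2}+rp)$.

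Suppose that $g_j=\sigma r$ for some $j$ and $\sigma=\pm1$, and put $x_s=\sigma r\eps_s$. Optimality requires $\sum_{s\le n-j}x_s\psi(e_{s+j})\le0$. Since $\psi$ is Lipschitz, this sum differs from
\begin{align*}
\Sigma_{j,\sigma}=\sum_{s\le n-j}x_s\psi(\eps_{s+j}+x_s)
\end{align*}
by at most
\begin{align*}
Cr^2\sum_{0<|s-s'|\le p}|\eps_s\eps_{s'}|+Cr\|\eps\|_1\|y\|_\infty=O_p(r^2np+r\sqrt n)=o_p(1).
\end{align*}

By \eqref{mono} and $\E\psi(\eps_1)=0$, the mean of the $s$th term of $\Sigma_{j,\sigma}$ given $\eps_1,\ldots,\eps_{s+j-1}$ is at least $c'I(|\eps_s|>1/r)$. Fix $1<\alpha'<\alpha$. By Potter's bounds, the number of $s\le n/2$ with $|\eps_s|>1/r$ exceeds $p^{\delta\alpha'}$ with probability tending to 1. The centered terms are martingale differences bounded by the predictable quantities $2|x_s|$, and $\sum x_s^2\le r^2\|\eps\|^2=O_p(p^{2\delta})$. By the Azuma--Hoeffding inequality and a union bound, their sums are $O_p(p^\delta\sqrt{\log p})$ uniformly in $(j,\sigma)$. Thus $\min_{j,\sigma}\Sigma_{j,\sigma}\to\infty$ in probability.

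So, with probability tending to 1, no constrained minimizer has $\|g\|_\infty=r$. By convexity, the constrained and unconstrained minimizers then coincide. By Lemma \ref{spread}, $\|\Delta\|\le Cr\sqrt p+\|H\|=O_p(p^{1/2+\delta}/a_n)$. $\hfill\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{classical} for LS estimates.} Let $\tau$ be the first time with $|\eps_t|>c_1a_n$. Let $j$ be the first maximizer of $|\eps_{\tau+j}|$ over $d<j\le q$. For small $c_1$ and large $n$, with probability at least $0.9$,
\begin{align}\label{lsevent}
\tau\le n/4,\qquad|\eps_\tau\eps_{\tau+j}|\ge c_1^2a_na_p.
\end{align}
We work on this event. The event and the value of $j$ on it are determined by $|\eps_t|$, $t\le n/2$.

We have $\phi(B)e_t=\phi(B)\eps_t+\Delta(B)\eps_t$. Multiply by $\eps_{t-j}$ and sum over $t\le n$. By \eqref{score} with $\psi(x)=x$ at the lags $j-d,\ldots,j$, the left side becomes
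\begin{align*}
-\sum_{i=1}^d\phi_i\sum_{s=n-i+1}^n\eps_{s-j+i}\,e_s.
\end{align*}
This is $O_p(a_n)$, because $\|e\|\le\|\eps\|$ and the $d$ innovations involved occur after time $n/2$. Next,
\begin{align*}
\E'\sum_{i=1}^p\Big(\sum_{t\le n}\eps_{t-j}\eps_{t-i}\Big)^2\le2\|\eps\|^4.
\end{align*}
By the Cauchy--Schwarz inequality, $\Theta=\sum_{t\le n}\eps_{t-j}\,\phi(B)\eps_t$ therefore satisfies
\begin{align}\label{theta}
|\Theta|\le O_p(a_n)+O_p(a_n^2)\|\Delta\|.
\end{align}
The monomial $\eps_\tau\eps_{\tau+j}$ occurs in $\Theta$ exactly once, with coefficient 1. So, with everything else fixed, at least one of the four choices of the signs of $\eps_\tau$ and $\eps_{\tau+j}$ gives $|\Theta|\ge|\eps_\tau\eps_{\tau+j}|$. With probability at least $0.9/4$, both \eqref{lsevent} and $|\Theta|\ge c_1^2a_na_p$ hold. Choose the constants in \eqref{theta} so that it fails with probability at most $0.02$. Since $a_p\to\infty$, the result follows. $\hfill\square$

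\bigskip
\noindent\textbf{Proof of Theorem \ref{nonpar}.} Since $\alpha(2\beta+1)>2$, we have $p\le n/\log n$ for large $n$. Choose $0<\delta\le1$ with $\delta<\alpha$ and $\beta>1/\delta-1/2$. By H\"older's inequality, $\sum_j|\theta_j|^\delta$ is bounded over the class. Let $\bar\theta$ be $\theta$ truncated at degree $p-d$, and put $\bar\phi=U\bar\theta$. Then $\bar\phi\in\cP(p,M)$ for a fixed $M$, the norm $\|\bar\phi\|_1$ is bounded, and $\|\bar\phi-\phi\|=O(p^{-\beta})$. Moreover,
\begin{align*}
\bar\phi(B)X_t=\eps_t+\mu(B)\eps_t,\qquad\mu=(\bar\theta-\theta)/\theta.
\end{align*}
Since $\beta>1/2$, the admissible $\theta$ form a compact subset of $\ell^1$. They are invertible there by Wiener's lemma, and inversion is continuous, so $\|1/\theta\|_1$ is bounded. Hence $\|\mu\|_1\to0$ and $\|\mu\|=O(p^{-\beta})$, uniformly. Applying \eqref{general} to $\bar\phi$ gives $\|\hat\phi-\phi\|=O_p(\sqrt p/a_n+p^{-\beta})$, which is the upper bound.

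For the lower bound, use Lemma \ref{assouad} with $U=1$, $J=\{1,\ldots,p\}$ and $c<1$. We have $\sum_{j\ge1}j^{2\beta}(\theta_j^\sigma)^2\le c^2+o(1)$ and $\|\theta^\sigma-1\|_1=cp/a_n\to0$. So every $\theta^\sigma$ belongs to $\mathcal S(\beta,R,d)$ for large $n$. The threshold $r\sqrt{p/10}$ is of order $a_n^{-2\beta/(2\beta+1)}$. $\hfill\square$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Andrews, B., Calder, M., and Davis, R.A. (2009). Maximum likelihood estimation for $\alpha$-stable autoregressive processes. \emph{Ann. Statist.} 37, 1946--1982.
\item Berk, K.N. (1974). Consistent autoregressive spectral estimates. \emph{Ann. Statist.} 2, 489--502.
\item Bingham, N.H., Goldie, C.M., and Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.
\item Cavaliere, G., Georgiev, I., and Taylor, A.M.R. (2016). Sieve-based inference for infinite-variance linear processes. \emph{Ann. Statist.} 44, 1467--1494.
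\item Cavaliere, G., Georgiev, I., and Taylor, A.M.R. (2018). Unit root inference for non-stationary linear processes driven by infinite variance innovations. \emph{Econometric Theory} 34, 302--348.
\item Chan, N.H. and Wei, C.Z. (1988). Limiting distributions of least squares estimates of unstable autoregressive processes. \emph{Ann. Statist.} 16, 367--401.
\item Chan, N.H. and Zhang, R.M. (2012). Non-stationary autoregressive processes with infinite variance. \emph{J. Time Ser. Anal.} 33, 916--934.
\item Davis, R.A., Knight, K., and Liu, J. (1992). M-estimation for autoregressions with infinite variance. \emph{Stochastic Process. Appl.} 40, 145--180.
\item Davis, R.A. and Resnick, S.I. (1985). Limit theory for moving averages of random variables with regularly varying tail probabilities. \emph{Ann. Probab.} 13, 179--195.
\item Drees, H., Segers, J., and Warcho\l, M. (2015). Statistics for tail processes of Markov chains. \emph{Extremes} 18, 369--402.
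\item Goldenshluger, A. and Zeevi, A. (2001). Nonasymptotic bounds for autoregressive time series modeling. \emph{Ann. Statist.} 29, 417--444.
\item He, X., Jure\v ckov\'a, J., Koenker, R., and Portnoy, S. (1990). Tail behavior of regression estimators and their breakdown points. \emph{Econometrica} 58, 1195--1214.
\item Knight, K. (1989a). Limit theory for autoregressive-parameter estimates in an infinite-variance random walk. \emph{Canad. J. Statist.} 17, 261--278.
\item Knight, K. (1989b). Consistency of Akaike's information criterion for infinite variance autoregressive processes. \emph{Ann. Statist.} 17, 824--840.
\item LePage, R., Woodroofe, M., and Zinn, J. (1981). Convergence to a stable distribution via order statistics. \emph{Ann. Probab.} 9, 624--632.
\item Nemirovsky, A.S. and Yudin, D.B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\item Pitman, J. and Yor, M. (1997). The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.} 25, 855--900.
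\item Said, S.E. and Dickey, D.A. (1984). Testing for unit roots in autoregressive-moving average models of unknown order. \emph{Biometrika} 71, 599--607.
\item Salem, R. and Zygmund, A. (1954). Some properties of trigonometric series whose terms have random signs. \emph{Acta Math.} 91, 245--301.
\item Sohrabi, M. and Zarepour, M. (2015). Asymptotic theory for M-estimates in unstable AR($p$) processes with infinite variance innovations. arXiv:1506.05830.
\item Sun, Q. and Donoho, D. (2021). Convex sparse blind deconvolution. arXiv:2106.07053.
\item Tsybakov, A.B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Xu, G., Liu, H., Tong, L., and Kailath, T. (1995). A least-squares approach to blind channel identification. \emph{IEEE Trans. Signal Process.} 43, 2982--2993.
\end{list}

\end{document}
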